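# Prescribed convergence curves for the generalized Broyden's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which convergence curves the generalized Broyden's method of Gerber and Luk can produce in exact arithmetic when it starts from $H_0=A^T$. With the good update, any $N$ positive numbers are the successive residual norms for some system of order $\lceil N/2\rceil$, the least order that finite termination allows. The error norms can follow any strictly decreasing sequence, but not every sequence. With the bad update and $\|A\|\le 1$, the residual curves of consistent systems are exactly the strictly decreasing ones.

## 1. Introduction

Gay [5] discovered that Broyden's method [1], with unit steps and barring breakdown, solves $n$ nonsingular linear equations within $2n$ iterations. Gerber and Luk [6] extended the method and the theorem to least squares problems $Ax\approx b$, and O'Leary [13] described the shrinking subspaces that contain the residuals. These results do not say how large the residuals are before termination. In the experiments of [6], which start from $H_0=A^T$, the tabulated norms hover or grow for a while and then fall quickly. We ask which sequences of norms can occur.

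The corresponding question for Krylov methods has been studied at length. The residual norms of the conjugate gradient method can be prescribed [8, 11], and Greenbaum, Pták and Strakoš [7] showed that any nonincreasing curve is possible for GMRES; see [4, 10] for extensions. In those theorems a system of order $n$ has $n$ residual norms to be fitted, and parameters are left over. Broyden's method has $2n$ residual norms. When $H_0=A^T$ they depend on only $2n$ parameters: the singular values, and the components of the initial residual along the singular vectors. For Broyden's method we know of examples that need all $2n$ steps [5], and of upper bounds on the errors when the initial matrix is accurate [2, 9], but of no theorem prescribing a complete run.

In Section 2 we collect the properties of the algorithm. In Section 3 we show that, for the good update, all $2n$ residual norms are arbitrary, while the error norms are not. In Section 4 we realize every strictly decreasing curve of residuals or errors, for either update, with $\|A\|\le1$. We also show that, for the good update, error ratios at most $q<1$ can be realized with an initial matrix as accurate as the classical inequalities permit, up to a factor depending only on $q$. The existence proofs use Brouwer's theorem and are not constructive. Section 5 gives explicit examples of order two.

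## 2. The Algorithm

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $f_k=Ax_k-b$. Unmarked norms are Euclidean.

**Algorithm** [6]. Choose $x_0$ and let $H_0=A^T$. For $k=0,1,\dots$ compute $s_k=-H_kf_k$. If $s_k=0$, stop. Otherwise let

$$x_{k+1}=x_k+s_k,\qquad y_k=As_k,\qquad H_{k+1}=H_k+(s_k-H_ky_k)v_k^T .$$

The *good* update is $v_k=H_k^Ts_k/(s_k^TH_ky_k)$, and the *bad* update is $v_k=y_k/(y_k^Ty_k)$. After a stop at step $k$ we put $x_j=x_k$ for all $j>k$. If the denominator of $v_k$ vanishes, the algorithm *breaks down* and $x_{k+2}$ does not exist.

Let $b^N$ and $x_0^N$ be the orthogonal projections of $b$ on $\mathcal N(A^T)$ and of $x_0$ on $\mathcal N(A)$. We define

$$G=A^TA,\qquad x^*=A^+b+x_0^N,\qquad e_k=x_k-x^*,$$

so that $f_k=Ae_k-b^N$. Both updates preserve the relations $\mathcal R(H_k)\subseteq\mathcal R(A^T)$ and $H_kb^N=0$. Hence $e_k$ and $s_k$ lie in $\mathcal R(A^T)$, and $s_k\ne0$ implies $y_k\neq0$. With $T_k=I-H_kA$ we have

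$$e_{k+1}=T_ke_k,\qquad T_{k+1}=T_k(I-s_kv_k^TA),\qquad T_{k+1}s_k=0. \tag{2.1}$$

The bad update never breaks down. It multiplies $I-AH_k$ on the right by an orthogonal projector that preserves $\mathcal R(A)$. If $\|A\|\le1$, then $I-AA^T$ is a strict contraction on $\mathcal R(A)$, and so

$$\|Ae_{k+1}\|<\|Ae_k\|\quad\text{unless } e_k=0. \tag{2.2}$$

For the good update, put

$$z_k=-H_kf_{k+1},\qquad \tau_k=\frac{s_k^TH_ky_k}{s_k^Ts_k},\qquad c_{jk}=\frac{s_j^Ts_k}{s_j^Ts_j}.$$

Since $H_ky_k=s_k-z_k$, we get

$$\tau_k=1-\frac{s_k^Tz_k}{s_k^Ts_k},\qquad s_{k+1}=\frac{z_k}{\tau_k},\qquad 1+c_{k,k+1}=\frac1{\tau_k}, \tag{2.3}$$

where the last two equations require $\tau_k\ne0$. Let $B_0=I$ and

$$B_{k+1}=B_k+\frac{Ge_{k+1}s_k^T}{s_k^Ts_k}.$$

The Sherman–Morrison formula gives $H_k=B_k^{-1}A^T$ and $\det B_{k+1}=\tau_k\det B_k$. Thus the algorithm is the ordinary Broyden's method for the normal equations. The equation $B_ks_k=-Ge_k$ reads

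$$s_k=-G\Big(e_k+\sum_{j<k}c_{jk}e_{j+1}\Big). \tag{2.4}$$

In particular, the errors depend only on $G$ and $e_0$, and $s_k=0$ only if $e_k=0$.

On $\mathcal R(A^T)$ define $F_k=G^{-1}B_k-I$ and $\Pi_k=I-s_ks_k^T/(s_k^Ts_k)$. Then

$$F_0=G^{-1}-I,\qquad F_{k+1}=F_k\Pi_k,\qquad e_{k+1}=-F_ks_k. \tag{2.5}$$

If $G\succeq I$, then $\|F_k\|\le\|F_0\|<1$. In that case every $B_k$ is nonsingular and the good update cannot break down.

Call an eigenvalue $\lambda>0$ of $G$ *active* if $e_0$ has a nonzero component in its eigenspace. Equivalently, $f_0$ has a nonzero component in the corresponding eigenspace of $AA^T$. Let $d_0$ be the number of distinct active eigenvalues, and $d_1$ the number of these that differ from $1$. We call

$$\iota=d_0+d_1$$

the *index* of the problem. The following lemma is the termination bound of Gerber and Luk, whose argument builds on a lemma of Powell. We give a proof because we also need to know that the last update exists.

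**Lemma 2.1** Use the good update, or the bad update with $\|A\|\le1$. If $k\ge\max(\iota,1)$ and $x_{k-1}$ exists, then $x_k$ exists and $e_k=0$. If $\iota=0$, then $e_0=0$.

**Proof** Let $V_0=\mathrm{Sp}\{e_0,Ge_0,G^2e_0,\dots\}$ and $V_{j+1}=T_jV_j$. Then $\dim V_0=d_0$ and $\dim V_1=d_1$, which settles the cases $\iota=0$ and $k=1$. Let $k\ge2$. A stop occurs only at $x^*$, so we may assume that $s_0,\dots,s_{k-2}$ are nonzero.

Suppose that $V_j$ contains $e_j$ and is invariant under $T_j$, as is true for $j=0$. Then $s_j\in V_j$, and (2.1) gives

$$T_{j+1}V_j\subseteq V_{j+1}\subseteq V_j .$$

So the same two properties hold for $j+1$. Moreover $V_{j+2}\subseteq T_{j+1}V_j$ and $T_{j+1}s_j=0$, whence $\dim V_{j+2}\le\dim V_j-1$.

We have $d_0\le k/2$ if $k$ is even, and $d_1\le(k-1)/2$ if $k$ is odd. Therefore $V_{k-2}$ is the line spanned by $s_{k-2}$. On this line $H_{k-2}A$ is multiplication by a scalar $\mu$, which is nonzero because $s_{k-2}=-\mu e_{k-2}$. Hence $s_{k-2}^TH_{k-2}y_{k-2}\neq0$, and $H_{k-1}$ exists for either update. As $e_{k-1}\in V_{k-2}$, we get $e_k=T_{k-1}e_{k-1}=0$. $\square$

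## 3. Arbitrary Curves

Fix positive numbers $t_0,\dots,t_{N-1}$ and let $n=\lceil N/2\rceil$. We shall arrange a family of problems in a box, so that the $k$th norm is too small on one face and too large on the opposite face. Our first lemma is a variant of the Poincaré–Miranda theorem [12]. It requires information about the $k$th norm only where the earlier norms are already correct.

**Lemma 3.1** Let $Q_1=\prod_{k=1}^{N-1}[0,\ell_k]$. For $k=1,\dots,N-1$, let $\phi_k:Q_k\to[0,\infty]$ be continuous, and put

$$Q_{k+1}=\{a\in Q_k:\phi_k(a)=t_k\}.$$

Suppose that, for $a\in Q_k$, we have $\phi_k(a)\le t_k$ if $a_k=0$, and $\phi_k(a)\ge t_k$ if $a_k=\ell_k$. Then $Q_N$ is not empty.

**Proof** Each $Q_k$ is closed. For $a\in Q_k$, let $\psi_k(a)$ be the point of $[0,\ell_k]$ nearest to $a_k+t_k-\phi_k(a)$, with $\psi_k(a)=0$ if $\phi_k(a)=\infty$. By Tietze's theorem, $\psi_k$ extends to a continuous map $Q_1\to[0,\ell_k]$. By Brouwer's theorem, $(\psi_1,\dots,\psi_{N-1})$ has a fixed point $a\in Q_1$.

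Suppose $a\in Q_k$. If $\phi_k(a)>t_k$, then $\psi_k(a)=a_k$ forces $a_k=0$. If $\phi_k(a)<t_k$, it forces $a_k=\ell_k$. Both contradict the hypothesis, so $a\in Q_{k+1}$. By induction $a\in Q_N$. $\square$

The coordinates of the box will be the entries of the $n\times n$ matrix

$$L=\begin{bmatrix}a_1&&&\\ a_2&a_3&&\\ &\ddots&\ddots&\\ &&a_{2n-2}&a_{2n-1}\end{bmatrix}. \tag{3.1}$$

Their squares are the classical Stieltjes continued fraction parameters; see [3]. Let $u=(1,0,\dots,0)^T$.

**Lemma 3.2** If $a_k=0$, then the span of the first $\lceil k/2\rceil$ coordinate vectors is invariant under $LL^T$. If in addition $k$ is odd, then $LL^T$ is singular on this subspace.

**Proof** The matrix $LL^T$ is tridiagonal. Its $(i,i+1)$ entry is $a_{2i-1}a_{2i}$, and its leading minor of order $i$ is $(a_1a_3\cdots a_{2i-1})^2$. Take $i=\lceil k/2\rceil$. $\square$

The two theorems of this section concern the good update.

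**Theorem 3.1** Let $p>0$, and let $t_0,\dots,t_{N-1}$ be any positive numbers. There are a square matrix $A$ of order $\lceil N/2\rceil$, with all singular values at least $1$, and a vector $b$ such that the algorithm with $x_0=0$ does not break down, and

$$\|G^pe_k\|=t_k\quad(0\le k<N),\qquad e_N=0 .$$

**Theorem 3.2** For any $A$, $b$ and $x_0$, if $e_0\ne0$ and $e_3=0$, then $\min(\|e_1\|,\|e_2\|)<\|e_0\|$.

The choice $p=\frac12$ prescribes $\|f_k\|$, and $p=1$ prescribes $\|A^Tf_k\|$. These are the two residual norms tabulated in [6]. The case $p=1$ also says that the ordinary Broyden's method, started from the identity on a symmetric positive definite system of order $n$, can have any $2n$ positive residual norms. Theorem 3.2 shows that Theorem 3.1 fails for $p=0$, whatever matrices are admitted.

By Lemma 2.1, no matrix of rank less than $\lceil N/2\rceil$ gives a run of $N$ steps. Bordering $A$ with zero rows and columns gives rectangular examples of every larger shape, with $\|G^pe_k\|$ unchanged.

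For the proof of Theorem 3.1, let $a=(a_1,\dots,a_{N-1})$ be nonnegative, and put $a_N=0$ in (3.1) when $N$ is odd. Consider the problem

$$G=I+LL^T,\qquad A=G^{1/2},\qquad e_0=t_0G^{-p}u,\qquad b=-Ae_0, \tag{3.2}$$

and let $\phi_k(a)=\|G^pe_k\|$. Lemma 3.2 gives

$$a_k=0\ \Rightarrow\ \iota\le k. \tag{3.3}$$

Also $\iota\le N$ for every $a$. The main task is to find the opposite faces of the box.

**Lemma 3.3** Let $1\le k<N$. The coordinate $a_k$ is bounded on the set of all $a\ge0$ such that $\phi_j(a)=t_j$ for $j<k$ and $\phi_k(a)\le t_k$.

**Proof** Suppose that $a_k\to\infty$ along a sequence in this set. For each member of the sequence, use orthonormal coordinates in which $G=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Put $h_j=G^pe_j$, so that $\|e_j\|\le\|h_j\|\le t_j$ for $j\le k$. Passing to a subsequence, we may assume that $e_0,\dots,e_k$ converge and that each $\lambda_i$ converges in $[1,\infty]$.

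Call the $i$th coordinate *finite* or *infinite* according to the limit of $\lambda_i$. Because $p>0$, the infinite coordinates of $e_0,\dots,e_k$ tend to zero. A bar will denote a limit restricted to the finite coordinates. Thus $\bar G\succeq I$, and inner products among $e_0,\dots,e_k$ converge to those among $\bar e_0,\dots,\bar e_k$.

We claim that the following statements hold for $j=0,\dots,k$.

i) The vectors $\bar e_0,\dots,\bar e_j$ are the errors generated by the algorithm from $\bar G$ and $\bar e_0$.

ii) For $i\le j$ we have $e_i=P_i(G)e_0$, where $P_i$ has degree at most $i$, its coefficients converge, and the coefficient of $\lambda^i$ has a nonzero limit.

iii) The vectors $h_0,Gh_0,\dots,G^jh_0$ are bounded.

iv) For $i<j$ we have $\bar e_i\ne0$.

They are clear for $j=0$. Assume them for some $j<k$. By i) and iv), the steps $\bar s_0,\dots,\bar s_{j-1}$ are nonzero, so the numbers $c_{ij}$ with $i<j$ converge. The finite coordinates of (2.4) give

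$$\bar B_j(\bar e_{j+1}-\bar e_j)=-\bar G\bar e_j,$$

where $\bar B_j$ is the matrix generated for the limit problem. It is nonsingular because $\bar G\succeq I$. This proves i) for $j+1$.

By (2.4) we may take

$$P_{j+1}=P_j-\lambda\Big(P_j+\sum_{i<j}c_{ij}P_{i+1}\Big).$$

The leading coefficient is multiplied by $-1$ if $j=0$, and otherwise by $-(1+c_{j-1,j})$. This factor has a nonzero limit, by (2.3) applied to the limit problem. So ii) holds for $j+1$. Since $h_{j+1}=P_{j+1}(G)h_0$ is bounded, iii) follows.

As $G^{j+1}h_0$ is bounded, the infinite coordinates of $h_0,\dots,G^jh_0$ tend to zero. The same is then true of $h_j=P_j(G)h_0$. Hence $\|\bar G^p\bar e_j\|=t_j>0$, which proves iv) and completes the induction.

We now know that $\bar e_{k-1}\neq0$, so the limit problem has index at least $k$ by Lemma 2.1. Write $k-1=2d+\varepsilon$ with $\varepsilon\in\{0,1\}$. The limit problem has at least $d+1$ active eigenvalues, and if $\varepsilon=1$ it has at least $d+1$ that exceed $1$. Consider

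$$M=\big[\,h_0^T(G-I)^{i+l+\varepsilon}h_0\,\big]_{i,l=0}^{d}.$$

By iii) with $j=k$, the contribution of the infinite coordinates to $M$ tends to zero. So $M$ converges to the corresponding matrix of the limit problem. That matrix is positive definite, because a nonzero polynomial of degree at most $d$ cannot have $d+1$ zeros.

Return to the coordinates of (3.2), and let

$$w_0=h_0=t_0u,\quad w_1=L^Tw_0,\quad w_2=Lw_1,\quad w_3=L^Tw_2,\ \dots$$

The vector $w_j$ has the entry $\pi_j=t_0a_1\cdots a_j$ in position $\lfloor j/2\rfloor+1$, and zeros below it. Since $\|w_j\|^2=h_0^T(G-I)^jh_0$, the numbers $\pi_0,\dots,\pi_k$ are bounded. The matrix $M$ is the Gram matrix of $w_\varepsilon,w_{\varepsilon+2},\dots,w_{k-1}$, so

$$\det M=(\pi_\varepsilon\pi_{\varepsilon+2}\cdots\pi_{k-1})^2 .$$

It follows that $\pi_{k-1}$ is eventually bounded away from zero. Then $a_k=\pi_k/\pi_{k-1}$ is bounded, a contradiction. $\square$

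**Proof of Theorem 3.1** Choose $\ell_k>0$ larger than the bound in Lemma 3.3, and define $Q_k$ as in Lemma 3.1. On $Q_k$ the errors $e_0,\dots,e_{k-1}$ are nonzero and $G\succeq I$. No denominator in the computation of $e_k$ vanishes there, so $\phi_k$ is continuous on $Q_k$.

Let $a\in Q_k$. If $a_k=\ell_k$, then $\phi_k(a)>t_k$ by the choice of $\ell_k$. If $a_k=0$, then $\phi_k(a)=0$ by (3.3) and Lemma 2.1. Lemma 3.1 now provides a problem with the prescribed norms. Finally, $\iota\le N$ gives $e_N=0$. $\square$

**Proof of Theorem 3.2** We may assume that $\|e_0\|=1$ and that $e_1,e_2$ are nonzero. We have

$$s_0=-Ge_0,\qquad e_1=(I-G)e_0,\qquad s_1=-Ge_1/\tau_0 .$$

Suppose first that $s_0^Ts_1=0$, that is, $e_0^TG^2(G-I)e_0=0$. For $\lambda>0$,

$$(1-\lambda)^2<1+\lambda^2(\lambda-1),$$

because the difference is $\lambda(\lambda^2-2\lambda+2)$. Hence $\|e_1\|<1$.

Now suppose that $s_0^Ts_1\ne0$. By (2.5), $F_0\Pi_0\Pi_1s_2=0$. All the steps lie in $V_0$, and the null vectors of $F_0$ in $V_0$ are the multiples of the projection $e'$ of $e_0$ on $\mathcal N(G-I)$. As $s_0^Te'=-\|e'\|^2$, only the zero multiple is orthogonal to $s_0$. Thus $\Pi_0\Pi_1s_2=0$. The vector $\Pi_1s_2$ is then a multiple of $s_0$ orthogonal to $s_1$, so it is zero.

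It follows that $e_2=-s_2$ and $e_1=e_2-s_1$ are multiples of $s_1$. Therefore $Ge_1=\lambda e_1$ for some $\lambda>0$, and $\lambda\neq1$ because $e_1\in\mathcal R(I-G)$. So $e_0-e'$ is an eigenvector for $\lambda$. With $\omega=\|e_0-e'\|^2$ we find

$$\|e_1\|^2=\omega(1-\lambda)^2,\qquad \tau_0=\frac{1-\omega+\omega\lambda^3}{1-\omega+\omega\lambda^2},\qquad e_2=\Big(1-\frac\lambda{\tau_0}\Big)e_1 .$$

Consequently

$$\|e_1\|\,\|e_2\|=\frac{\omega(1-\omega)|1-\lambda|^3}{1-\omega+\omega\lambda^3}<1,$$

since the numerator is less than $\omega\lambda^3$ if $\lambda>1$, and at most $1-\omega$ if $\lambda<1$. $\square$

## 4. Decreasing Curves

Theorem 3.1 gives no estimate for the condition number of $A$. For decreasing curves we can treat errors as well as residuals, and both updates. For the errors of the good update we can also control the conditioning.

**Theorem 4.1** Let $t_0>t_1>\dots>t_{N-1}>0$. Choose either update, and either of the quantities $\|f_k\|$ and $\|e_k\|$. There are a nonsingular bidiagonal matrix $A$ of order $\lceil N/2\rceil$, with $\|A\|\le1$, and a vector $b$ such that the algorithm with $x_0=0$ does not break down, the chosen quantity equals $t_k$ for $0\le k<N$, and $e_N=0$.

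**Theorem 4.2** Suppose that the good update gives nonzero errors $e_0,\dots,e_{N-1}$ and then $e_N=0$. Suppose also that all the ratios $\gamma_k=\|e_{k+1}\|/\|e_k\|$ are at most $q<1$. Then for every $r>0$,

$$\sum_{\lambda\ \mathrm{active}}|\lambda^{-1}-1|^r\le K^r\sum_k\gamma_k^r,\qquad\text{where}\quad K=\frac{4(1+q)}{(1-q)^3}.$$

In particular, $|\lambda^{-1}-1|\le K\max_k\gamma_k$ for every active $\lambda$.

By (2.2), Theorem 4.1 describes all the residual curves of the bad update on consistent systems with $\|A\|\le1$. For the good update the two theorems combine as follows.

**Corollary 4.1** Let $N\ge2$ and $\gamma=(\gamma_0,\dots,\gamma_{N-2})$, where $0<\gamma_k\le q<1$. Every system on which the good update has these error ratios satisfies

$$\|F_0\|\ge\frac{\|\gamma\|_\infty}{1+q},\qquad \|F_0\|_F\ge\frac{\|\gamma\|_2}{1+q}. \tag{4.1}$$

Conversely, some nonsingular system of order $\lceil N/2\rceil$ has exactly these error ratios and satisfies

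$$\|F_0\|\le K\|\gamma\|_\infty,\qquad\|F_0\|_F\le K\|\gamma\|_2,\qquad \mathrm{cond}(A)^2\le1+Kq. \tag{4.2}$$

The inequalities (4.1) are classical. They are the linear case of the estimates behind local superlinear convergence [2] and the explicit rates of [9]. The converse (4.2) shows that, up to a factor $4+O(q)$ in the size of $F_0$, nothing else restricts the first $2n-1$ error ratios in dimension $n$. For instance, fast and slow steps may come in any order.

**Proof of Theorem 4.1** We use angles $\theta_1,\dots,\theta_{N-1}\in[0,\pi/2]$ as the coordinates of the box, and put $\theta_0=\theta_N=0$. The numbers $\sin^2\theta_k$ are the canonical moments of [3]. Let $L$ be the matrix (3.1) with

$$a_k=\cos\theta_{k-1}\sin\theta_k .$$

Let $C$ have the same pattern, with entries

$$a_k'=\begin{cases}\ \ \,\cos\theta_{k-1}\cos\theta_k,&k\text{ odd},\\ -\sin\theta_{k-1}\sin\theta_k,&k\text{ even}.\end{cases}$$

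Multiplication shows that $CC^T+LL^T=I$, so $\|C\|\le1$.

To prescribe residuals, take $A=C$, $b=-t_0u$, $x_0=0$ and $\phi_k=\|f_k\|$. To prescribe errors, take $A=C^T$, $b=0$, $x_0=t_0u$ and $\phi_k=\|x_k\|$. Put $\phi_k=\infty$ if $x_k$ does not exist. In both cases the active eigenvalues are the nonzero eigenvalues of $CC^T$ in whose eigenspaces $u$ has a component. Furthermore,

$$e_k=0\ \text{ and }\ u\in\mathcal R(C)\quad\Rightarrow\quad\phi_k=0. \tag{4.3}$$

We verify the hypotheses of Lemma 3.1.

*Continuity.* The case $k=1$ is clear, so let $k\ge2$. On $Q_k$ the steps $s_0,\dots,s_{k-2}$ exist, and they are nonzero because the $t_j$ are distinct. So $H_{k-2}$ and $x_{k-1}$ are continuous on $Q_k$. The only further division needed for $x_k$ is in $v_{k-2}$. For the bad update its denominator is nonzero.

For the good update, consider a point of $Q_k$ at which $\tau_{k-2}=0$. By (2.3), $z_{k-2}\ne0$ there. Also $Az_{k-2}\ne0$, since $z_{k-2}\in\mathcal R(A^T)$. As $s_{k-1}=z_{k-2}/\tau_{k-2}$, the function $\phi_k$ tends to infinity at this point. It is therefore continuous as a map into $[0,\infty]$.

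*The face $\theta_k=\pi/2$.* If $k=2j+1$, then $a'_k=0$. By Lemma 3.2 applied to $C$, the active eigenvalues belong to a singular block of order $j+1$, so $d_0\le j$. If $k=2j$, then $a_{k+1}=a'_{k+1}=0$. The active eigenvalues now belong to a block of order $j+1$ that has both $0$ and $1$ as eigenvalues, so $d_0\le j$ and $d_1\le j-1$.

In either case $\iota\le k-1$. At a point of $Q_k$, Lemma 2.1 gives $x_{k-1}=x_k=x^*$, and hence $\phi_k=t_{k-1}>t_k$.

*The face $\theta_k=0$.* Here $a_k=0$, so $\iota\le k$ by Lemma 3.2, and $e_k=0$ at points of $Q_k$. By the preceding paragraph, these points have $\theta_j<\pi/2$ for all $j<k$. The leading block of $CC^T$ of order $i=\lceil k/2\rceil$ is invariant, and its determinant is $\prod_{j=1}^{2i-1}\cos^2\theta_j\neq0$. Hence $u\in\mathcal R(C)$, and $\phi_k=0$ by (4.3).

Lemma 3.1 provides a point of $Q_N$. All its angles are less than $\pi/2$, so $C$ is nonsingular. We have $\iota\le N$, and so $e_N=0$. In the case of errors, $x^*=0$ and $\|e_k\|=\|x_k\|$, and a translation of $x$ moves the starting point to zero. $\square$

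The faces $\theta_k=\pi/2$ consist of singular systems, and in the case of residuals they include inconsistent ones. Thus the least squares form of the termination theorem is used in the proof, although the system produced is square and nonsingular.

**Proof of Theorem 4.2** Write $t_k=\|e_k\|$. From (2.4),

$$F_0s_k=-\sum_{j\le k}c_{jk}e_{j+1}\qquad(0\le k<N). \tag{4.4}$$

Let $X=[e_0/t_0,\dots,e_{N-1}/t_{N-1}]$ and $\Gamma=\mathrm{diag}(\gamma_0,\dots,\gamma_{N-1})$. Let $S$ be the $N\times N$ matrix with ones on the subdiagonal and zeros elsewhere. Column $k$ of $XS\Gamma$ is $e_{k+1}/t_k$. This includes $k=N-1$, because $e_N=0$. So (4.4) becomes

$$F_0X(I-S\Gamma)=XS\Gamma U,$$

where $U$ is upper triangular with $U_{jk}=c_{jk}t_j/t_k$. Since $(1-q)t_k\le\|s_k\|\le(1+q)t_k$, we have $|U_{jk}|\le(1+q)/(1-q)$.

Put $W=S\Gamma U(I-S\Gamma)^{-1}$, so that $F_0X=XW$. An active $\lambda$ has an eigenvector $\xi$ with $\xi^Te_0\ne0$. Then $\xi^TX$ is a left eigenvector of $W$ with eigenvalue $\lambda^{-1}-1$.

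Let $\zeta=(1+q)/2$ and $D=\mathrm{diag}(1,\zeta,\dots,\zeta^{N-1})$. Then $D^{-1}WD=S\Gamma Y$, where

$$Y=(D^{-1}UD)(\zeta I-S\Gamma)^{-1}.$$

Summing over the diagonals of $D^{-1}UD$, and using a Neumann series for the second factor, we get

$$\|Y\|\le\frac{1+q}{(1-q)(1-\zeta)}\cdot\frac1{\zeta-q}=K .$$

The $i$th largest singular value of $D^{-1}WD$ is therefore at most $K$ times the $i$th largest $\gamma_k$. Weyl's inequality [14] states that $\sum|\mu_i|^r\le\sum\sigma_i^r$ for the eigenvalues $\mu_i$ and singular values $\sigma_i$ of any square matrix and any $r>0$. This gives the first assertion, and letting $r\to\infty$ gives the second. $\square$

This proof does not need the symmetry of $G$. It applies to the ordinary Broyden's method on any nonsingular system $Gx=c$ with $B_0=I$, if "active" is taken to mean that some left eigenvector is not orthogonal to $e_0$. So a decreasing error curve confines the active eigenvalues, whereas the residual curve and the eigenvalues can be chosen independently for GMRES [7].

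**Proof of Corollary 4.1** Let $\rho_k=\|e_{k+1}\|/\|s_k\|$, so that $\rho_k\ge\gamma_k/(1+q)$. By (2.5),

$$\rho_k\le\|F_k\|\le\|F_0\|\qquad\text{and}\qquad\|F_{k+1}\|_F^2=\|F_k\|_F^2-\rho_k^2 .$$

This gives (4.1).

For the converse, apply Theorem 4.1 to the errors of the good update, with $t_0=1$ and $t_{k+1}=\gamma_kt_k$. Since $e_{N-1}\ne0$, we have $\iota\ge N$ and hence $d_0=\lceil N/2\rceil$. All the eigenvalues of $G$ are therefore simple and active. As $F_0$ is symmetric, Theorem 4.2 gives the first two bounds in (4.2). The third follows from $\|G\|\le1$ and $\|G^{-1}\|\le1+\|F_0\|$. $\square$

## 5. Examples

Both examples use the good update and $x_0=0$.

**Example 1**

For $N=3$ and $p=\frac12$, the system of Theorem 3.1 can be written down. Let $t_0=1$ and $\gamma=t_2/t_1$, and let $\eta$ be the positive root of

$$\eta^2-\gamma(1+t_1^2)\eta-t_1^2(1+2\gamma)=0 .$$

Then $\eta>t_1$. The system

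$$A=\begin{bmatrix}1&0\\0&\sqrt{1+\eta}\end{bmatrix},\qquad b=\frac1\eta\begin{bmatrix}\sqrt{\eta^2-t_1^2}\\ t_1\end{bmatrix}$$

gives $f_1=(0,t_1)^T$, $f_2=(0,-t_2)^T$ and $f_3=0$. For $t_1=t_2=1$ we get $\eta=3$. After scaling $b$, we have $A=\mathrm{diag}(1,2)$ and $b=(\sqrt8,1)^T$, and the run is as follows.

| $k$ | $x_k^T$ | $\Vert f_k\Vert$ |
|---|---|---|
| 0 | $(0,\ 0)$ | 3 |
| 1 | $(\sqrt8,\ 2)$ | 3 |
| 2 | $(\sqrt8,\ -1)$ | 3 |
| 3 | $(\sqrt8,\ 1/2)$ | 0 |

By Theorem 3.2, no system has the last column as its error curve.

**Example 2**

Let $\beta=4+\sqrt3$ and $\alpha=3\sqrt3/\beta$. Take $b=(1,0)^T$ and any square $A$ with

$$AA^T=\begin{bmatrix}1+\alpha&\sqrt{1-\alpha^2}\\ \sqrt{1-\alpha^2}&1+\beta-\alpha\end{bmatrix}.$$

Equations (2.3) give $\tau_0=2$, $\tau_1=1+\sqrt3$ and $\tau_2=2$, and

$$f_1=(I-AA^T)f_0,\qquad f_2=(I-\tfrac12AA^T)f_1,\qquad f_3=-f_2,\qquad f_4=0 .$$

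The residual norms are $1,1,1,1,0$. Theorem 3.1 shows that this behavior occurs in every order $n$: the residual norm can stay exactly constant through step $2n-1$ and vanish at step $2n$.
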